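\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{The Price of Coherence in Calibrated Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilities given for logically related questions should be coherent, and each should be
calibrated. Under the Brier score coherence is free, because projecting the answers onto the
coherent set can only help. We show that under calibration error it has a polynomial price, and we
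determine that price in sequential prediction. Answering each question separately gives cumulative
marginal calibration error at most $T^{0.608}$ over $T$ rounds, by recent results on binary
forecasting. We prove that for coherent forecasters the optimal error, in the worst case over
logical structures, is $\widetilde\Theta(T^{3/4})$. With $\Theta(\log T)$ questions it is
$\widetilde\Theta(T^{2/3})$, so the Foster--Vohra rate, which is not optimal for one question, is
optimal for a small coherent bundle. We also find the trade-off between the two requirements. A
forecaster that may lose $D$ to Dutch books has optimal calibration error
$\widetilde\Theta(\min\{T^{3/4},T/\sqrt D\})$, for all $D$ up to $T^{2/3}$ divided by a
polylogarithmic factor. Consequently no online repair, even one that sees past labels, can make
answers coherent and preserve the order of their calibration error. The lower bounds use oblivious
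adversaries. For smooth calibration there is no such price.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor that is asked several questions about one outcome can fail in two ways. Its answers may
be \emph{incoherent}, meaning that no probability measure gives all of them. They may also be
\emph{miscalibrated}, meaning that a stated probability differs from the frequency of the event on
the occasions when it was stated. Language models and other predictors that answer one question at
a time show both failures, and a common response is to project their answers onto the coherent set.

\citet{kato2026} studies how the two failures are related. That paper identifies how much
calibration error can be deduced from the answers and their logical structure alone. It also
observes that projection, which always improves the Brier score of incoherent answers
\citep{predd2009}, can increase their marginal calibration error. This might be a defect of one
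particular repair. The more basic question is whether the two requirements are compatible: can a
coherent forecaster always be as well calibrated as an unconstrained one?

If the law of the label is known, its true probabilities meet both requirements. The question
has content when calibration must be achieved without that knowledge, and the standard model for
this is the sequential game of \citet{foster1998}. There the benchmark is easy to state. Running a
binary forecaster on each question gives an average cumulative error of $O(T^{2/3})$. By the work of
\citet{dagan2025} the exponent can be lowered, and by \citet{noarov2026} it can be taken to be
$0.608$. The resulting answers need not be coherent. We show that on some bundles no coherent
forecaster can match them.

Section~\ref{sec:upper} gives upper bounds. A calibrated forecaster has to reuse its values, so it
has to round. A coherent forecaster must round all its answers together and stay inside a polytope.
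The two roundings we use give error $O(m^{1/6}T^{2/3})$ for $m$ questions and $O(T^{3/4})$ for any
number of questions.

Section~\ref{sec:small} shows that the first bound is tight, up to logarithms, for a bundle of
$O(\log T)$ questions (Theorem~\ref{thm:small}). The questions form a binary counter and a circuit
that averages its digits. Calibration holds the answers about the digits near the truth, and
coherence passes this constraint on to the output of the circuit.

Section~\ref{sec:large} contains the main result (Theorem~\ref{thm:large}). On a suitable bundle,
the expected calibration error $\Cal$ and the expected Dutch-book loss $\Inc$ of every forecaster
satisfy
\[
  \Cal+\Inc \;\ge\; \frac{1}{\operatorname{polylog}T}\cdot\frac{T}{\sqrt{\Inc+\sqrt T}} .
\]
For $\Inc=0$ the right side has order $T^{3/4}$, up to the logarithms.

\emph{Contributions.}
\begin{enumerate}
\item \emph{Optimal coherent rates.} We determine the minimax exponent of marginal calibration for
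coherent forecasters. It is $3/4$ over all bundles and $2/3$ over bundles of logarithmic size. Both
exceed the unconstrained exponent.
\item \emph{The trade-off.} We determine the best calibration error for every Dutch-book budget up
to nearly $T^{2/3}$ (Corollary~\ref{cor:frontier}). Every forecaster that beats the exponent $2/3$
on our bundles must be more incoherent than it is miscalibrated, by a polynomial factor.
\item \emph{Impossibility of repair.} No online rule turns calibrated answers into coherent ones
with comparable calibration error (Corollary~\ref{cor:repair}).
\end{enumerate}

\emph{Scope of the results.} The error is the weighted average of the $\ell_1$ calibration errors of
the individual questions. Each answer is conditioned only on its own value. There are no contexts,
groups or accuracy requirements, so the only link between the questions is coherence. Proofs are in
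Appendices~\ref{app:upper}--\ref{app:large}. Sections~\ref{sec:related} and~\ref{sec:limits} cover
earlier work and what remains open.

\section{Setup}
\label{sec:setup}

\emph{Bundles.} We use the terminology of \citet{kato2026}. A label takes values in a finite set
$\mathcal W$ of worlds. A \emph{bundle} consists of $m$ queried events $B\subseteq\mathcal W$ with
weights $w_B>0$ that sum to one. A vector of answers $F=(F(B))_B\in[0,1]^m$ is \emph{coherent} if it
belongs to
\[
  \mathcal C=\{(\lambda(B))_B:\lambda\text{ a probability measure on }\mathcal W\}.
\]
Distances are measured by $\|x\|_w=\sum_B w_B|x(B)|$. The distance from $F$ to $\mathcal C$ equals
the largest sure profit of a bettor who may stake at most $w_B$ on or against each $B$
\citep{debona2015}.

\emph{The game.} The bundle and the horizon $T$ are known. In round $t=0,\dots,T-1$ the forecaster
chooses $F_t\in[0,1]^m$ and, simultaneously, an adversary chooses $Y_t\in\mathcal W$. Both may
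randomise and use the past. The adversary is \emph{oblivious} if it draws the whole label sequence in
advance. We write $Z_t(B)=\one\{Y_t\in B\}$.

\emph{Calibration error and incoherence.} For a question $B$ and a time $\tau\le T$, let
\[
  \Err_\tau(B)=\sum_{v}\Bigl|\sum_{t<\tau:\;F_t(B)=v}\bigl(Z_t(B)-v\bigr)\Bigr| .
\]
For a given forecaster and adversary, put
\[
  \Cal=\E\sum_B w_B\,\Err_T(B),\qquad
  \Inc=\E\sum_{t<T}\min_{c\in\mathcal C}\|F_t-c\|_w .
\]
In the notation of \citet{kato2026}, $\Cal/T$ and $\Inc/T$ are the expected values of $\Theta_w$ and
$L_{\mathrm{joint}}$ on the empirical law of the play. A forecaster is \emph{coherent} if always
$F_t\in\mathcal C$. The \emph{smooth} error with parameter $H$ is defined like $\Cal$, with
$\Err_T(B)$ replaced by $\sup_u\sum_t u(F_t(B))(Z_t(B)-F_t(B))$ over $H$-Lipschitz
$u\colon[0,1]\to[-1,1]$.

\emph{The unconstrained benchmark.} \citet{noarov2026} gives a randomised forecaster for one binary
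question whose expected error against every adaptive adversary is at most $T^{\gamma^*+o(1)}$, where
$\gamma^*<0.60791$. The \emph{separate forecaster} runs an independent copy on each question. On
every bundle it has
\begin{equation}
  \Cal\le T^{0.608}\qquad\text{for all sufficiently large }T.
  \label{eq:separate}
\end{equation}
We use \eqref{eq:separate} only for comparison. The three theorems do not depend on it. The letters
$c$ and $C$ denote positive absolute constants, and a tilde hides powers of $\log T$.

\section{What Coherent Forecasters Can Achieve}
\label{sec:upper}

\begin{theorem}[Upper bounds]
\label{thm:upper}
For every bundle of $m$ questions and every $T$, there are forecasters with the following guarantees
against all adversaries.
\begin{enumerate}
\item[(a)] A coherent forecaster with $\Cal\le 2T^{3/4}$.
\item[(b)] A coherent forecaster with $\Cal\le 2m^{1/6}T^{2/3}$.
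\item[(c)] For $0<D\le T^{2/3}$, a forecaster with $\Inc\le D$ and $\Cal\le 2T/\sqrt D$.
\item[(d)] For $H\ge0$, a coherent forecaster with smooth error at most $((1+H)\sqrt T+1)/2$.
\end{enumerate}
\end{theorem}

All four parts follow from the minimax argument of \citet{hart2022}. If every answer is a multiple
of $1/n$, the randomness of the labels contributes about $\sqrt{nT}$. Rounding each answer by itself
moves it by at most $1/n$, but may leave $\mathcal C$. Averaging $n$ sampled worlds stays in
$\mathcal C$, but moves each answer by about $1/\sqrt n$. Balancing $T/\sqrt n$ against $\sqrt{nT}$
gives the exponent $3/4$. Sampling is a crude way to round, and the known improvements on $T^{2/3}$
do much more than round. The next two sections show that, in the worst case, neither better rounding
nor these improvements can lower the exponents.

\section{A Few Identities Restore the Exponent Two Thirds}
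\label{sec:small}

Let $J=\lfloor\log_2T\rfloor$ and $L=J+2$. The \emph{counter bundle} has the equally weighted
questions $X_0,\dots,X_L$ and $A_k,U_k,V_k$ for $0\le k<L$. Its worlds are the $0/1$ solutions of
\begin{equation}
  2X_{k+1}=X_k+A_k+U_k-V_k\qquad(0\le k<L).
  \label{eq:counter}
\end{equation}
It has $4J+9$ questions, and each identity involves five of them.

\begin{theorem}[Small bundles]
\label{thm:small}
For all sufficiently large $T$ there is an oblivious adversary on the counter bundle against which
every forecaster has
\[
  \Cal+\Inc\ge c\,T^{2/3}/\log^{7/3}T .
\]
\end{theorem}

By Theorem~\ref{thm:upper}(b), a coherent forecaster achieves $O(T^{2/3}\log^{1/6}T)$ on any bundle
of this size, so the exponent is exact.

The adversary makes the $A_k$ the binary digits of the time and the $U_k,V_k$ fair coins. Then the
probability of $X_L$ rises linearly with time. A forecaster who faced only $X_L$ could give one
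answer throughout a long stretch and be well calibrated. The other questions rule this out. The
adversary may stop the counter, so the error must be small at intermediate times too. Digit $k$
changes only every $2^k$ rounds, and this limits the total deviation of its answers from the truth
to about $T2^{-k}\,\Cal$. In \eqref{eq:counter} that digit enters $X_L$ with weight about $2^k/T$.
The two factors cancel. Hence the answers to $X_L$ track its true probability, they take many
values, and each value collects its own sampling error.

\section{Coherence and Its Price}
\label{sec:large}

\begin{theorem}[General bundles]
\label{thm:large}
For all sufficiently large $T$ there are a bundle on a label with at most $T^{14}$ values and an
oblivious adversary against which every forecaster has
\[
  \Cal+\Inc\ge\frac{c}{\log^{14}T}\cdot\frac{T}{\sqrt{\Inc+\sqrt T}} .
\]
In particular, every coherent forecaster has $\Cal\ge c\,T^{3/4}/\log^{14}T$.
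\end{theorem}

A forecaster who announces a distribution over the labels is coherent. For every such forecaster,
therefore, the probabilities it implies for some fixed event have expected calibration error
$\widetilde\Omega(T^{3/4})$.

We outline the proof for a coherent forecaster with $\Cal=\varepsilon T$, ignoring logarithms. Its
answers in round $t$ come from one measure $\lambda_t$, which has to serve all questions at once.
Each label carries a time stamp, and the bundle has four kinds of questions.
\begin{enumerate}
\item \emph{Digits} of the stamp force $\lambda_t$ to put most of its mass on stamps within
$\varepsilon T$ of $t$.
\item \emph{Flat} questions, which are uniformly random events, force
$\|\lambda_t\|_2\lesssim\varepsilon$.
\item \emph{Pulse} questions force $\lambda_t$ to put mass at least $b/(\varepsilon T)$ on labels
that could not have been identified $b$ rounds earlier, for
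$\varepsilon^2T\le b\le\varepsilon T$.
\item \emph{Jitter} questions convert these facts into error. By the second and third facts,
$\lambda_t$ and $\lambda_{t-b}$ differ on at least $(b/\varepsilon^2T)^2$ labels. They therefore
give a random event the same probability with chance at most $\varepsilon^2T/b$.
\end{enumerate}
So a typical answer to a jitter question is used only about $\varepsilon^2T$ times. The sampling
error is then $T/\sqrt{\varepsilon^2T}$, and the first two facts leave the forecaster too little
bias to cancel it. Thus $\varepsilon T\gtrsim\sqrt T/\varepsilon$.

Let $V(T,D)$ be the supremum, over all bundles, of the least worst-case value of $\Cal$ among
forecasters that guarantee $\Inc\le D$.

\begin{corollary}[The trade-off]
\label{cor:frontier}
Uniformly for $0\le D\le T^{2/3}/\log^{10}T$,
\[
  V(T,D)=\widetilde\Theta\bigl(\min\{T^{3/4},\,T/\sqrt D\}\bigr).
\]
\end{corollary}

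A Dutch-book budget below $\sqrt T$ thus buys at most logarithmic factors. Above that level,
dividing the calibration error by a polynomial factor requires multiplying the budget by its square.

An \emph{online repair} receives a base forecaster's answers in each round and replaces them by
coherent ones. It may randomise and use all earlier answers and labels. It need not keep the new
answers close to the old ones.

\begin{corollary}[No repair preserves calibration]
\label{cor:repair}
In the setting of Theorem~\ref{thm:large}, the separate forecaster has $\Cal\le T^{0.608}$, while
every online repair of it has $\Cal=\widetilde\Omega(T^{3/4})$. On the counter bundle the same
holds with $\widetilde\Omega(T^{2/3})$. Moreover, in the setting of Theorem~\ref{thm:small}, for
fixed $\delta>0$ every forecaster with $\Cal\le T^{2/3-\delta}$ has
$\Inc=\widetilde\Omega(T^{2/3})$.
\end{corollary}

The last statement bears on audits that rank predictors by their coherence.
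\citet{kato2026} shows that incoherence need not indicate marginal miscalibration. On the counter
bundle more is true: a forecaster that passes a strict coherence audit is, for that reason,
polynomially far from the best achievable calibration.

\section{Related Work}
\label{sec:related}

Table~\ref{tab:rates} places the results among the known rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Optimal cumulative error & Source\\
\midrule
One question, or no coherence required & $T^{\gamma^*+o(1)}$, $0.58<\gamma^*<0.608$ & \citet{noarov2026}\\
Multicalibration, with contexts and groups & $\widetilde\Theta(T^{2/3})$ & \citet{collina2026}\\
Coherent, $\Theta(\log T)$ questions & $\widetilde\Theta(T^{2/3})$ & Theorems~\ref{thm:upper}, \ref{thm:small}\\
Coherent, any bundle & $\widetilde\Theta(T^{3/4})$ & Theorems~\ref{thm:upper}, \ref{thm:large}\\
\bottomrule
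\end{tabular}
\caption{Worst-case rates for $\ell_1$ calibration error.}
\label{tab:rates}
\end{table}

\emph{Coherence and calibration.} \citet{vanfraassen1983} argued for coherence on the ground that it
is needed for calibration to be possible, and \citet{seidenfeld1985} examined the relation between
the two. \citet{predd2009} prove that incoherent forecasts are dominated under continuous strictly
proper scores. \citet{kong2026} and \citet{yuan2026} improve predictors by reconciling inconsistent
forecasts. The closest work is \citet{kato2026}, from which we take the model, the two error
measures and the question of repair. Its example shows one projection raising the error by a
constant factor. Our bounds apply to every coherent forecaster.

\emph{Sequential calibration.} The $T^{2/3}$ upper bound is due to \citet{foster1998}, and its
minimax proof to \citet{hart2022}. \citet{qiao2021} proved the first lower bound above $\sqrt T$, and
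\citet{dagan2025} the first upper bound with a smaller exponent than $2/3$. See \citet{dai2026} and
\citet{noarov2026} for later bounds. We borrow two ideas from this literature. Stopping the game with
constant outcomes, so as to keep the error already made, comes from \citet{qiao2021}. The plan of
first forcing nearly truthful forecasts and then bounding the noise in adaptively chosen buckets
comes from \citet{collina2026}, and Lemma~\ref{lem:noise} is a version of their bucketing estimate.
They force truthfulness with additional tests on contexts. We have no such tests and use coherence
instead. The counter, the pulse argument and the exponent $3/4$ are, to our knowledge, new.

\emph{Many outcomes.} High-dimensional calibration conditions on the whole forecast vector
\citep{peng2025,fishelson2025}. That error is at least the marginal one, so lower bounds for it do
not imply ours. \citet{gopalan2024} study smooth calibration of subsets of labels in the batch
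setting. For one question the optimal smooth error has order $\sqrt T$ \citep{qiao2024,ji2026}, and
Theorem~\ref{thm:upper}(d) shows that coherence does not change this order.

\section{Limitations}
\label{sec:limits}

\emph{Size of the bundle.} Both hard bundles grow with $T$, and the second has exponentially many
questions. We do not determine the exponent for a fixed bundle, such as the three classes of a
three-valued label. Nor do we show that the factor $m^{1/6}$ is tight at intermediate sizes.

\emph{The error measure.} The price concerns calibration conditioned on exact values. By
Theorem~\ref{thm:upper}(d) it vanishes for the smooth error. The bounds are also worst-case
statements, and they do not say that repair is harmful on a typical data set.

\emph{Remaining gaps.} We have not optimised the logarithms. The trade-off for budgets above
$T^{2/3}$ is open. The upper bounds are existence results and carry no claim about running time.

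\section{Conclusion}

Coherence and calibration can both be achieved in the limit, but not at the best rate for
calibration alone. Over all logical structures, coherence raises the optimal exponent from below
$0.608$ to $3/4$. Logarithmically many identities already raise it to $2/3$. A forecaster can move
between these two values only by accepting Dutch-book losses, in the amounts given by
Corollary~\ref{cor:frontier}.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose a map $R\colon\mathcal C\to\{0,1/n,\dots,1\}^m$ satisfies $\|R(q)-q\|_w\le\varrho$ for all
$q$. Restrict the forecaster to the range of $R$. The game is then finite, so by the minimax theorem
it suffices to respond to each mixed strategy of the adversary. Given one, let $q_t\in\mathcal C$ be
the conditional mean of $Z_t$ given the history, and play $F_t=R(q_t)$.

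Fix $B$. Let $n_v$ count the rounds with $F_t(B)=v$, and let $\Xi_v$ be the sum of
$\xi_t=Z_t(B)-q_t(B)$ over these rounds. Martingale differences are orthogonal, so
$\E\,\Xi_v^2\le\E n_v/4$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}
  \Cal\le\varrho T+\tfrac12\sqrt{(n+1)T}.
  \label{eq:hart}
\end{equation}

(a) Following Maurey's sampling argument, draw $n$ independent worlds from a measure representing
$q$ and average their indicator vectors. The result is coherent, and its expected distance from $q$
is at most $1/(2\sqrt n)$. Some realisation is at least this close. Call it $R(q)$, and take
$n=\lceil\sqrt T\rceil$ in \eqref{eq:hart}.

(b) By Carath\'eodory's theorem, $q$ is represented by a measure on at most $m+1$ worlds. Round its
masses down to multiples of $1/n$. The mass left over is $k/n$ for an integer $k\le m$. Allocate it
in $k$ pieces of size $1/n$, drawn independently in proportion to the remainders. This is unbiased,
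and each coordinate has standard deviation at most $\sqrt m/(2n)$. So a coherent $R$ with
$\varrho=\sqrt m/(2n)$ exists. Take $n=\lceil(mT)^{1/3}\rceil$.

(c) Round each coordinate to the nearest multiple of $1/n$, where $n=\lceil T/D\rceil$. Every
available answer is within $D/(2T)$ of $\mathcal C$, and \eqref{eq:hart} gives
$\Cal\le D/2+\frac{\sqrt3}{2}T/\sqrt D\le 2T/\sqrt D$.

(d) Use the map from (a) with $n=T^2$, so that $\varrho T\le 1/2$. Writing
$u(x)=u(1)-\int_x^1u'$ shows that, for every admissible $u$,
\[
  \sum_t u(F_t(B))\,\xi_t\le\Bigl|\sum_t\xi_t\Bigr|
  +H\int_0^1\Bigl|\sum_t\xi_t\one\{F_t(B)\le x\}\Bigr|\,dx .
\]
The right side has expectation at most $(1+H)\sqrt T/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:small}}
\label{app:small}

From now on $J=\lfloor\log_2T\rfloor$ and $N=2^J$. For $0\le t<N$, let $b_0(t),\dots,b_{J+1}(t)$ be
the binary digits of $N+t$, so that $b_J=1$ and $b_{J+1}=0$. Put
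\[
  \rho(t)=\frac{N+t}{4N}=\sum_{k=0}^{J+1}2^{k-J-2}\,b_k(t)\in[\tfrac14,\tfrac12).
\]
Let $\lambda_t$ be a measure whose probabilities are nearest to $F_t$ in $\|\cdot\|_w$, with ties
broken by least Euclidean norm.

Both hard bundles have a world $\bot$ that lies in no queried event and a world $\top$ that lies in
all of them. Each construction specifies a random \emph{base sequence} $Y_0,\dots,Y_{N-1}$, and the
adversary is built from it as follows. Draw $k$ uniformly from $\{0,\dots,J\}$, and draw $\tau$
uniformly from the multiples of $2^k$ in $\{1,\dots,N\}$. Play the base sequence before time $\tau$.
From then on play always $\bot$ or always $\top$, according to a fair coin.

The quantities $\Cal$ and $\Inc$ refer to this adversary. \emph{All other expectations below refer
to play against the unstopped base sequence.} Define
\[
  S(B)=\sum_{k=0}^J\frac{2^k}{N}\sum_{i=1}^{N/2^k}\E\,\Err_{i2^k}(B),\qquad
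  \Delta(B)=\E\sum_{t<N}|F_t(B)-\lambda_t(B)| .
\]
The term $k=J$ shows that $\E\,\Err_N(B)\le S(B)$. We also use the pathwise inequality
\begin{equation}
  \sum_{t<N}u(F_t(B))\bigl(Z_t(B)-F_t(B)\bigr)\le\Err_N(B)
  \qquad\text{for every }u\colon[0,1]\to[-1,1].
  \label{eq:test}
\end{equation}

\begin{lemma}[Stopping]
\label{lem:stop}
\leavevmode
\begin{enumerate}
\item[(i)] $\sum_Bw_BS(B)\le2(J+1)\Cal$ and $\sum_Bw_B\Delta(B)\le(J+1)\Inc$.
\item[(ii)] If $Z_t(B)$ is constant on each dyadic interval of length $2^k$, where $k\le J$, then
$\E\sum_{t<N}|F_t(B)-Z_t(B)|\le2N2^{-k}S(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Before $\tau$ the play has the same law as against the base sequence. Consider the signed sums
whose absolute values make up $\Err_\tau(B)$. Under $\top$ none of them can decrease, and under
$\bot$ none can increase. The two continuations therefore have final errors that add up to at least
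$\Err_\tau(B)$. Averaging over $k$ and $\tau$ gives the first claim. The second holds because
$\tau=N$ with probability at least $1/(J+1)$.

(ii) Inside one interval, all differences $Z_t(B)-F_t(B)$ have the same sign. The sum of their
absolute values is thus the total absolute change of the signed sums. This is at most the error at
the start of the interval plus the error at its end. Now sum over the intervals.
\end{proof}

\begin{lemma}[Few repetitions give large error]
\label{lem:noise}
Let $N\ge128$ and let $(\mathcal F_t)$ be a filtration. For one question, suppose $F_t$ is
$\mathcal F_t$-measurable, $Z_t$ is $\mathcal F_{t+1}$-measurable, and $q_t=\E[Z_t\mid\mathcal F_t]$.
Suppose all $q_t$ lie in $[\frac15,\frac45]$ on an event $\Omega_0\in\mathcal F_0$. Let
$G\subseteq\{0,\dots,N-1\}$ be any random set that is empty off $\Omega_0$, and let $h\ge1$ be an
integer with
\[
  \E|G|\ge N/2,\qquad \E\,\#\{s<t\text{ in }G:F_s=F_t\}\le hN/4 .
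\]
Then $\E\,\Err_N+\E\sum_{t<N}|F_t-q_t|\ge cN/\sqrt{hJ}$.
\end{lemma}

\begin{proof}
Number the forecast values in order of first appearance. For $i\le N$, let $n_i$ count the uses of
value $i$, and let $\Xi_i$ be the sum of $\one_{\Omega_0}(Z_t-q_t)$ over them. The left side of the
claim is at least $\sum_i\E|\Xi_i|$.

Let $M_i$ be the same sum over the first $h$ uses only. It is a stopped version of the martingale
that ends at $\Xi_i$, so $\E|M_i|\le\E|\Xi_i|$. On $\Omega_0$ each use adds conditional variance at
least $1/8$, so $\E M_i^2\ge\frac18\E[\one_{\Omega_0}\min\{n_i,h\}]$. With $a=\sqrt{6h\ln N}$, the
Azuma--Hoeffding argument gives $\Pr(|M_i|>a)\le2N^{-3}$, and hence $\E M_i^2\le a\,\E|M_i|+2/N$.

Every integer $g\ge0$ satisfies $\min\{g,h\}\ge g-\binom g2/h$. Apply this to the number of uses of
each value within $G$. It gives $\sum_i\E[\one_{\Omega_0}\min\{n_i,h\}]\ge N/4$. Therefore
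$a\sum_i\E|\Xi_i|\ge N/32-2\ge N/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The all-zero and all-one vectors solve \eqref{eq:counter}, and serve as $\bot$ and $\top$. The base
labels are independent across rounds. In round $t$, set $X_0=0$ and $A_k=b_k(t)$, and let the $U_k$
be independent fair coins. For $k=0,\dots,L-1$ in turn, set
\[
  (X_{k+1},V_k)=\begin{cases}(X_k,\,U_k)&\text{if }X_k=A_k,\\(U_k,\,1-U_k)&\text{otherwise.}\end{cases}
\]
This solves \eqref{eq:counter}, and each $V_k$ is a fair coin. In every world,
\begin{equation}
  X_L=2^{-L}X_0+\sum_{k<L}2^{k-L}(A_k+U_k-V_k).
  \label{eq:unrolled}
\end{equation}
So $X_L$ has probability $\rho(t)$ in round $t$. Identity \eqref{eq:unrolled} holds for the
probabilities under $\lambda_t$ as well as for the true ones. Subtracting the two versions gives
\begin{align*}
  |F_t(X_L)-\rho(t)|\le{}&\sum_B|F_t(B)-\lambda_t(B)|+F_t(X_0)
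  +\sum_{k<L}2^{k-L}|F_t(A_k)-b_k(t)|\\
  &+\sum_{k<L}\bigl(|F_t(U_k)-\tfrac12|+|F_t(V_k)-\tfrac12|\bigr).
\end{align*}

Sum over $t<N$ and take expectations. If a question $B$ has the same conditional probability $q$ in
every round, then \eqref{eq:test} with $u(x)=\operatorname{sign}(q-x)$ gives
$\E\sum_t|F_t(B)-q|\le S(B)$. This covers $X_0$, $A_J$, $A_{J+1}$ and all $U_k,V_k$. For $k<J$,
Lemma~\ref{lem:stop}(ii) bounds the contribution of $A_k$ by
$2^{k-L}\cdot2N2^{-k}S(A_k)=S(A_k)/2$. Put
\[
  R=1+(4J+9)(J+1)(2\Cal+\Inc).
\]
By Lemma~\ref{lem:stop}(i), both $\E\sum_t|F_t(X_L)-\rho(t)|$ and $\E\,\Err_N(X_L)$ are at most $R$.

Let $G$ be the set of rounds with $|F_t(X_L)-\rho(t)|\le2R/N$. Markov's inequality gives
$\E|G|\ge N/2$. Two rounds of $G$ with the same answer to $X_L$ are at most $16R$ apart, so there
are at most $16RN$ such pairs. Lemma~\ref{lem:noise} with $h=\lceil64R\rceil$ gives
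$R\ge cN/\sqrt{RJ}$. Thus $R\ge cN^{2/3}J^{-1/3}$, which proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:large}}
\label{app:large}

\subsection{The Construction}

\emph{Labels.} Let $M=N^6$. Besides $\bot$ and $\top$ there are the \emph{ordinary} labels
\[
  \ell=(s,j,a,n)\in\{0,\dots,N-1\}\times\{1,\dots,J\}\times\{1,\dots,M\}^2 .
\]
We call $s$ the stamp, $j$ the scale and $a$ the key. For a dyadic interval
$I\subseteq\{0,\dots,N-1\}$ of length $2^j$, the \emph{cell} $(I,a)$ is the set of labels with stamp
in $I$, scale $j$ and key $a$. The cells partition the ordinary labels. We write $c(\ell)$ for the
cell of $\ell$.

\emph{Base sequence.} Draw an independent uniform key $a_I$ for each dyadic interval $I$ of length
at least two, and call $c_I=(I,a_I)$ its \emph{true cell}. In round $t$, draw $j$ and $n$ uniformly
and independently of everything else. Play $(t,j,a_I,n)$, where $I$ is the dyadic interval of length
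$2^j$ that contains $t$.

\emph{Questions.} Every queried event contains $\top$ and excludes $\bot$. Given a function $\pi$
from the ordinary labels to $[\frac14,\frac34]$, a \emph{$\pi$-random event} includes each ordinary
$\ell$ independently with probability $\pi(\ell)$. A \emph{family} is a distribution over events. We
use the following families, for all $p\in\{2^{-2},\dots,2^{-J}\}$ and $1\le j\le J$.
\begin{itemize}
\item $\mathrm{Digit}(k)$, for $0\le k\le J+1$: the ordinary labels with $b_k(s)=1$.
\item $\mathrm{Flat}$: a $\pi$-random event with $\pi\equiv\frac12$.
\item $\mathrm{Pulse}(p,j)$: a $\pi$-random event with $\pi(\ell)=\rho(s)+\alpha\chi_{c(\ell)}$. Here
$\alpha$ is uniform on $[\frac18,\frac14]$. Independently, the $\chi_c$ are independent
Bernoulli$(p)$ variables for the cells of scale $j$, and are zero for the other cells.
\item $\mathrm{Jitter}(p)$: a $\pi$-random event with $\pi(\ell)=\rho(s)+p\,g_{c(\ell)}$, where the
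$g_c$ are independent and uniform on $[0,1]$.
\end{itemize}
There are at most $2J^2$ families. The weight $w_B$ is the probability of $B$ under their uniform
mixture. This defines a deterministic finite bundle.

\emph{Notation for the analysis.} Fix a forecaster, and put
\[
  \iota=\frac{4J^3\,\Inc+1}{N},\qquad \varepsilon=\iota+\frac{8J^3\,\Cal}{N},
\]
so that $1/N\le\iota\le\varepsilon$. By Lemma~\ref{lem:stop}(i), an event $B$ drawn from any one
family has $\E S(B)\le\varepsilon N$ and $\E\Delta(B)\le\iota N$.

The \emph{play} consists of the keys, the base sequence and the forecaster's randomness. It
determines every $\lambda_t$. We draw $B$ from a family independently of the play, and abbreviate
$F_t=F_t(B)$. The bracket $\avg{\cdot}$ denotes expectation over the play, the draw of $B$ and a
uniform round $t<N$. In particular $\avg{|F_t-\lambda_t(B)|}\le\iota$.

For a $\pi$-random family, let $\mathcal F_t$ be generated by $B$ and the variables used to draw it,
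the keys, the forecaster's randomness and the labels before round $t$. Then
$q_t=\E[Z_t(B)\mid\mathcal F_t]$ is the fraction of the $JM$ possible labels of round $t$ that lie
in $B$. Let $\bar q_t$ be the average of $\pi$ over these labels. Then
$\E(q_t-\bar q_t)^2\le1/(4M)$, and \eqref{eq:test} gives
\begin{equation}
  \avg{u(F_t)(\bar q_t-F_t)}\le2\varepsilon
  \qquad\text{for every $\mathcal F_0$-measurable }u\colon[0,1]\to[-1,1].
  \label{eq:test2}
\end{equation}

\subsection{The Measures Are Recent and Spread Out}

Define
\[
  \lag_t=\lambda_t\{\bot,\top\}+\sum_{\ell\text{ ordinary}}\lambda_t(\ell)\,\frac{|s(\ell)-t|}{N},
  \qquad
  \sigma_t^2=\sum_{\ell\text{ ordinary}}\lambda_t(\ell)^2 .
\]

\begin{lemma}
\label{lem:spread}
$\avg{\lag_t}\le CJ\varepsilon$ and $\avg{\sigma_t}\le C\varepsilon$.
\end{lemma}

\begin{proof}
For the event $B$ of $\mathrm{Digit}(k)$, the mass that $\lambda_t$ gives to labels whose membership
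in $B$ differs from $b_k(t)$ is $|\lambda_t(B)-b_k(t)|$. For $k\le J$, Lemma~\ref{lem:stop}(ii)
bounds its average by $2N2^{-k}\varepsilon+\iota$. The two constant digits therefore bound the
average masses of $\bot$ and $\top$ by $3\varepsilon$ each. Since
$|s-t|\le\sum_{k<J}2^k\one\{b_k(s)\ne b_k(t)\}$, we obtain $\avg{\lag_t}\le(2J+7)\varepsilon$.

For $\mathrm{Flat}$, \eqref{eq:test2} with $u(x)=\operatorname{sign}(\frac12-x)$ gives
$\avg{|\lambda_t(B)-\frac12|}\le3\varepsilon$. Given the play, $\lambda_t(B)-\frac12$ is a constant
plus a Rademacher sum with coefficients $\lambda_t(\ell)/2$. By symmetry and Khintchine's
inequality, its expected absolute value is at least $c\sigma_t$.
\end{proof}

For a pulse or jitter family, write $\pi(\ell)=\rho(s)+\psi(\ell)$ and define $\zeta_t$ by
\begin{equation}
  F_t=\rho(t)+\sum_{\ell\text{ ordinary}}\lambda_t(\ell)\psi(\ell)+\zeta_t .
  \label{eq:decomp}
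\end{equation}
Then
\[
  |\zeta_t|\le|F_t-\lambda_t(B)|+\lag_t
  +\Bigl|\sum_{\ell\text{ ordinary}}\lambda_t(\ell)\bigl(\one\{\ell\in B\}-\pi(\ell)\bigr)\Bigr| .
\]
Given the play and the variables defining $\pi$, the last term has expectation at most $\sigma_t$.
Let $W_t\in[0,1]$ be a function of the play and those variables, with
$\E[W_t\mid\text{play}]\le\omega$. Lemma~\ref{lem:spread} gives
\begin{equation}
  \avg{W_t|\zeta_t|}\le\iota+C\omega J\varepsilon .
  \label{eq:zeta}
\end{equation}

\subsection{The Measures Must Keep Moving}

Let $K$ be a large absolute constant, to be fixed in Section~\ref{app:final}. Until then, the
constants $C$ do not depend on $K$. Put $\eta=1/(KJ^2)$, and let $p$ be the power of two with
\[
  J\varepsilon/\eta\le p<2J\varepsilon/\eta .
\]
If $p>\eta$, then $\varepsilon>\eta^2/(2J)$. In that case $\Cal+\Inc$ is at least a constant times
$N/J^8$, and the theorem holds. So assume $p\le\eta$. Then $p$ is one of the parameters in the
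construction. Put
\[
  \beta=N(p^2+\iota)/\eta^2 .
\]
Call a power of two $b$ \emph{admissible} if $\beta\le b\le pN$. Call round $t$ \emph{slow at length
$b$} if
\[
  \lambda_t(c_I)\le\frac{\eta b}{pN},
\]
where $I$ is the dyadic interval of length $b$ that contains $t$.

\begin{lemma}[Pulses]
\label{lem:pulse}
For each admissible $b$, $\avg{\one\{t\text{ is slow at length }b\}}\le CJ\eta$.
\end{lemma}

\begin{proof}
Write $b=2^j$ and $r=\eta b/(pN)$. Admissibility and $p\le\eta$ give
\begin{equation}
  \max\{\,b/N,\;p,\;\iota/(\eta p)\,\}\le r\le\eta .
  \label{eq:r}
\end{equation}
Draw $B$ from $\mathrm{Pulse}(p,j)$. In this proof $I$ ranges over the dyadic intervals of length
$b$, and $I(t)$ is the one containing $t$. Put $\chi_I=\chi_{c_I}$ and
$\mu_t=\sum_c\lambda_t(c)\chi_c$, where the sum is over all cells. Then
\[
  \bar q_t=\rho(t)+\alpha\chi_{I(t)}/J,\qquad
  F_t=F^0_t+\zeta_t,\qquad F_t^0=\rho(t)+\alpha\mu_t .
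\]
Both $\mu_t$ and $\chi_{I(t)}$ have conditional mean at most $p$ given the play. By \eqref{eq:zeta},
\eqref{eq:r} and $J\varepsilon\le\eta p$,
\begin{equation}
  \avg{|\zeta_t|}\le C\eta p,\qquad
  \avg{\mu_t|\zeta_t|}+\avg{\chi_{I(t)}|\zeta_t|}\le C\eta pr .
  \label{eq:small}
\end{equation}

We bet on the answers near which a pulse occurs:
\[
  \varphi_I(x)=\bigl(1-|x-\rho(\min I)|/r\bigr)_+,\qquad u=\max_I\chi_I\varphi_I .
\]
The function $u$ is $\mathcal F_0$-measurable, takes values in $[0,1]$ and is $(1/r)$-Lipschitz.
Insert it into \eqref{eq:test2}, and use \eqref{eq:small} to replace $u(F_t)$ by $u(F_t^0)$. Since
$\frac18\le\alpha\le\frac14$, this gives
\begin{equation}
  \frac1{8J}\avg{\chi_{I(t)}\,u(F_t^0)}\le C\eta p+\frac14\avg{\mu_t\,u(F_t^0)} .
  \label{eq:balance}
\end{equation}

\emph{The left side.} Condition on a play in which $t$ is slow, and on $\chi_{I(t)}=1$. The mean of
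$\mu_t$ is then at most $r+p$. So the mean of $|F_t^0-\rho(\min I(t))|$ is at most
$b/(4N)+(r+p)/4\le3r/4$, and the mean of $u(F_t^0)$ is at least $1/4$. Hence
\[
  \avg{\chi_{I(t)}\,u(F^0_t)}\ge\frac p4\avg{\one\{t\text{ is slow}\}} .
\]

\emph{The right side.} Condition on the play, and put
$\Phi_I(x)=\int_{\rho(t)}^{\rho(t)+x}\varphi_I$. The variable $\alpha$ has density $8$ and is
independent of $u$ and $\mu_t$. Averaging over it gives
\[
  \E_\alpha[\mu_t\,u(F_t^0)]\le8\int_{\rho(t)}^{\rho(t)+\mu_t}u\le8\sum_I\chi_I\Phi_I(\mu_t).
\]
The function $\Phi_I$ is nondecreasing, and $\Phi_I(x+y)\le\Phi_I(x)+\min\{r,y\}$ for $y\ge0$. Also
$\mu_t-\lambda_t(c_I)\chi_I$ is independent of $\chi_I$. Therefore
\[
  \E[\chi_I\Phi_I(\mu_t)]\le p\bigl(\E\,\Phi_I(\mu_t)+\min\{r,\lambda_t(c_I)\}\bigr).
\]
The centres of the $\varphi_I$ are $b/(4N)$ apart, so $\sum_I\varphi_I\le1+8rN/b\le9\eta/p$. Thus
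$\sum_I\E\,\Phi_I(\mu_t)\le9\eta$. At most $2pN/b+2$ intervals meet $[t-pN,t+pN]$, and the cells of
the other intervals have total mass at most $\lag_t/p$. So
\[
  \sum_I\min\{r,\lambda_t(c_I)\}\le4\eta+\lag_t/p .
\]
Lemma~\ref{lem:spread} gives $\avg{\lag_t}/p\le C\eta$. Hence
$\avg{\mu_t\,u(F^0_t)}\le C\eta p$, and \eqref{eq:balance} proves the lemma.
\end{proof}

\subsection{Answers Rarely Repeat}
\label{app:final}

The next lemma combines the antichain argument of \citet{erdos1945} with the standard formula for
differentiating an expectation in the biases of independent coins.

\begin{lemma}[Anticoncentration]
\label{lem:anti}
Let finitely many $x_\ell\ge0$ satisfy $\sum x_\ell\ge\phi>0$ and $\sum x_\ell^2\le\sigma^2$. Let
$g$ be uniform on $[0,1]$. Given $g$, let the $z_\ell$ be independent Bernoulli variables with means
$\rho_\ell+pg\in[\frac14,\frac34]$. Then for every interval $Q$ of length $\delta$,
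\[
  \Pr\Bigl(\sum_\ell x_\ell z_\ell\in Q\Bigr)\le C\,\frac{\sigma+\delta/p}{\phi}.
\]
\end{lemma}

\begin{proof}
Put $X=\sum x_\ell z_\ell$. Call $\ell$ heavy if $x_\ell>\delta$, and light otherwise.

Suppose the heavy weights sum to at least $\phi/2$. By Cauchy--Schwarz there are
$k\ge\phi^2/(4\sigma^2)$ of them. Given $g$, each $z_\ell$ can be generated by using a fair coin
with probability $\frac12$ and a suitable other coin otherwise. Condition on everything except the
outcomes of the $k'$ fair coins used for heavy indices. The outcomes with $X\in Q$ form an
antichain, so by Sperner's theorem they have probability at most $(k'+1)^{-1/2}$. As $k'$ is
Binomial$(k,\frac12)$, the mean of this bound is at most $\sqrt{2/(k+1)}\le C\sigma/\phi$.

Otherwise the light weights sum to at least $\phi/2$. Let $f$ be continuous, with slope one within
distance $\delta$ of $Q$ and slope zero elsewhere. Put $X_{-\ell}=X-x_\ell z_\ell$. If $\ell$ is
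light and $X\in Q$, then $f(X_{-\ell}+x_\ell)-f(X_{-\ell})=x_\ell$. Hence
\[
  \frac{d}{dg}\E[f(X)\mid g]
  =p\sum_\ell\E\bigl[f(X_{-\ell}+x_\ell)-f(X_{-\ell})\mid g\bigr]
  \ge\frac{p\phi}{2}\Pr(X\in Q\mid g).
\]
The total increase of $f$ is $3\delta$. Integrating over $g$ gives $\Pr(X\in Q)\le6\delta/(p\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Draw $B$ from $\mathrm{Jitter}(p)$. By \eqref{eq:decomp} and \eqref{eq:zeta},
\begin{equation}
  |F_t-\rho(t)|\le p+|\zeta_t|,\qquad
  \avg{|\zeta_t|}\le C\eta p,\qquad
  \avg{|F_t-q_t|}\le Cp .
  \label{eq:honest}
\end{equation}

Let $\Omega_0\in\mathcal F_0$ be the event that all $q_t$ lie in $[\frac15,\frac45]$. By Chebyshev's
inequality it fails with probability at most $100N/M$. Let $\Omega_1$ be the event that
$\lambda_s(c_I)\le1/N$ for every true cell $c_I$ and every round $s<\min I$. For such $s$ and $I$,
the key $a_I$ is independent of $\lambda_s$, so $\E\lambda_s(c_I)\le1/M$. There are fewer than $N$
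true cells. By Markov's inequality and a union bound, $\Omega_1$ fails with probability at most
$N^3/M$.

Let $G$ be empty unless both $\Omega_0$ and $\Omega_1$ hold. When they do, let $G$ be the set of
rounds $t$ that are slow at no admissible length and satisfy
\[
  \sigma_t\le p,\qquad|\zeta_t|\le p,\qquad|F_t-\lambda_t(B)|\le\iota/\eta .
\]
There are at most $J$ admissible lengths. Lemmas~\ref{lem:spread} and~\ref{lem:pulse},
\eqref{eq:honest} and Markov's inequality give
\[
  \avg{\one\{t\notin G\}}\le CJ^2\eta+o(1)=C/K+o(1).
\]
Fix $K$ so large that $\E|G|\ge N/2$ for all large $N$.

We count the pairs $s<t$ in $G$ with $F_s=F_t$. By \eqref{eq:honest}, such a pair has
$\rho(t)-\rho(s)\le4p$, so $t-s\le16pN$. At most $32\beta N$ pairs have $t-s\le32\beta$. Fix any
other pair with $t-s\le16pN$, and choose a power of two $b$ with
\[
  (t-s)/32<b\le(t-s)/16 .
\]
Then $b$ is admissible, and the dyadic interval $I$ of length $b$ that contains $t$ has $\min I>s$.

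Condition on the play. The pair can lie in $G$ only if
\[
  \lambda_t(c_I)>\frac{\eta b}{pN},\qquad\sigma_t\le p,\qquad\lambda_s(c_I)\le\frac1N ,
\]
so assume these three inequalities. Condition also on $B\setminus c_I$, which is independent of
$B\cap c_I$. If $s,t\in G$ and $F_s=F_t$, then $|\lambda_t(B)-\lambda_s(B)|\le2\iota/\eta$. Since
$0\le\lambda_s(B\cap c_I)\le1/N$, the quantity $\lambda_t(B\cap c_I)$ must lie in a fixed interval
of length $4\iota/\eta+1/N\le5\iota/\eta$. By Lemma~\ref{lem:anti}, this has probability at most
\[
  C\Bigl(p+\frac{5\iota}{\eta p}\Bigr)\frac{pN}{\eta b}\le\frac{C\beta}{t-s}.
\]
Summing over $s$ and $t$, the expected number of pairs is at most $CJ\beta N$.

Lemma~\ref{lem:noise} now applies with $h=\lceil CJ\beta\rceil$. Together with \eqref{eq:honest} and
$\E\,\Err_N(B)\le\varepsilon N$, it gives $pN\ge cN/(J\sqrt\beta)$. Substituting the values of $p$,
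$\beta$ and $\eta$ yields
\[
  J^{18}\,\varepsilon^2(\varepsilon^2+\iota)\,N\ge c .
\]
Put $R=\Cal+\Inc+1$. Then $\varepsilon\le8J^3R/N$ and $\iota\le4J^3(\Inc+1)/N$. So at least one of
\[
  R^4\ge cN^3/J^{30},\qquad R^2(\Inc+1)\ge cN^2/J^{27}
\]
holds. In both cases $R\ge cJ^{-14}T/\sqrt{\Inc+\sqrt T}$. Since $\Inc\le T$, the right side tends
to infinity with $T$, and the additive $1$ in $R$ can be dropped.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
The upper bound follows from Theorem~\ref{thm:upper}(a) and~(c). If $\Inc\le D$, then
Theorem~\ref{thm:large} gives
\[
  \Cal\ge\frac{cT}{\log^{14}T\,\sqrt{D+\sqrt T}}-D .
\]
For $D\le T^{2/3}/\log^{10}T$ and large $T$, the first term is at least $2D$. It is also within a
constant factor of $\min\{T^{3/4},T/\sqrt D\}/\log^{14}T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
A base forecaster followed by an online repair is a coherent forecaster. The first two claims
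follow from \eqref{eq:separate} and Theorems~\ref{thm:large} and~\ref{thm:small}. The last is
immediate from Theorem~\ref{thm:small}.
\end{proof}

\end{document}
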